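# One Logarithm per Layer: Architecture-Specific Certificates for Smoothed Point Cloud Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When an adversary may move each of $N$ points, Gaussian smoothing at noise level $\sigma$ certifies a per-point radius of order $\sigma/\sqrt N$. This is optimal for arbitrary classifiers, and even for permutation-invariant ones. However, many point cloud models combine points only through maxima and nearest-neighbor selections. We determine what the same noise certifies for such models. With $L$ aggregation layers of fixed width, the optimal per-point radius is $\Theta(\sigma/(\log N)^{L-1/2})$. Laplace noise raises it to $\Theta(\sigma/(\log N)^{L-1})$, and no noise density of the same variance does better. Under Gaussian noise, the optimal $\ell_2$ radius *grows* with the cloud: it is $(1+o(1))\sigma\sqrt{2\log N}$ at every fixed depth and confidence. For PointNet with $K$ pooled channels, we give a closed-form certificate that replaces $N$ by at most $2K\log(eN/K)$. None of the certificates inspects the weights.

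## 1 Introduction

Randomized smoothing (Cohen et al., 2019) turns a base classifier into a certifiably robust one by voting over noisy inputs. Chu et al. (2022) develop it for point clouds in their framework TPC. To handle tapering, general rotation and $\ell_\infty$ perturbations, TPC adds Gaussian noise to all coordinates, and each resulting bound loses a factor $\sqrt N$. For $\ell_\infty$ perturbations, Chu et al. regard this loss as unavoidable, citing Yang et al. (2020).

That impossibility result concerns arbitrary base classifiers. The main model in TPC is PointNet, whose points interact only through max pooling. Chu et al. identify pooling as a reason why relaxation-based verifiers degrade on large clouds. We ask the corresponding question for smoothing: **what radius can be certified if we know that the model aggregates by maxima, and know nothing else about it?**

Table 1 gives the answer. Max aggregation removes the polynomial dependence on $N$, and each additional layer costs exactly one factor of $\log N$.

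**Table 1.** Optimal radii under Gaussian noise, for fixed $\sigma$ and fixed top-class probability $p>1/2$.

| Base model | Per-point radius | $\ell_2$ radius |
|---|---|---|
| Arbitrary, or mean pooling (known) | $\sigma\Phi^{-1}(p)/\sqrt N$ | $\sigma\Phi^{-1}(p)$ |
| Max pooling, $K\le N/\log^3N$ channels | $\Theta\big(\sigma/\sqrt{K\log(N/K)}\big)$ | $(1+o(1))\sigma\sqrt{2\log N}$ |
| $L$ max layers of fixed width | $\Theta\big(\sigma/(\log N)^{L-1/2}\big)$ | $(1+o(1))\sigma\sqrt{2\log N}$ |

Our **contributions** are the following.

- We determine the optimal per-point radius at every depth, both for Gaussian noise and for the best noise density.
- We give an explicit certificate for PointNet with the optimal joint dependence on $K$ and $N$.
- We determine the optimal $\ell_2$ radius, including its leading constant.
- For a $k$-parameter semantic transformation, we reduce TPC's parameter grid from order $N^{k/2}$ to polylogarithmic size.

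### Related Work

**Limits of Smoothing and Certificates for Point Clouds.** Yang et al. (2020) and Kumar et al. (2020) prove the square-root barrier for black-box certificates. The closest work to ours is that of Schuchardt and Günnemann (2022), who strengthen Gaussian certificates using a model's invariances. Permutation invariance alone cannot improve the worst-case radius (Section 2.2). Qi et al. (2017) observe that PointNet's output is determined by a few critical points. This does not by itself control attacks that move every point, since other points may become critical. PointGuard (Liu et al., 2021) and PointCert (Zhang et al., 2023) certify against a bounded number of altered points.

**Circuits, Estimation and Privacy.** Our influence bound follows the random restriction method for small-depth circuits (Håstad, 1986; Boppana, 1997), which Hahn (2020) brought to hard attention. Our attack adapts the read-once formulas used for the coin problem (O'Donnell and Wimmer, 2007; Amano, 2009). The single-layer proof uses the additivity of Fisher information over a protocol transcript, as in Barnes et al. (2020). Private top-$k$ selection has a similar $\sqrt k$ cost (Cohen and Lyu, 2023), so we do not claim the order of our single-layer Laplace bound as new. Gaussian noisy maxima are analyzed by Zhu and Wang (2022) and Lebensold et al. (2024). Our $\ell_2$ proof uses the privacy blanket decomposition of Balle et al. (2019).

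## 2 Attacks on Smoothed Point Cloud Models

A cloud is $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^3$ and $N\ge2$. It is *normalized* if every $x_i$ has Euclidean norm $|x_i|\le1$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

### 2.1 Smoothed Classifiers

A base classifier $f$ maps a cloud to a probability vector $(f_y)_y$. Let $Z_i=x_i+\epsilon_i$ with i.i.d. noise $\epsilon_i$. The smoothed classifier is
$$g(x)=\arg\max_y q(y|x),\qquad q(y|x)=\mathbb E f_y(Z).$$
*Gaussian noise* is $\mathcal N(0,\sigma^2I_3)$. *Laplace noise* has density proportional to $e^{-2|z|/\sigma}$. Both have covariance $\sigma^2I_3$. A certificate starts from bounds
$$q(y_A|x)\ge p_A>p_B\ge\max_{y\ne y_A}q(y|x).\tag{1}$$

### 2.2 Threat Model and Certification Goal

We measure a perturbation $v$ by $\|v\|_{\max}=\max_i|v_i|$ or by $\|v\|_2=(\sum_i|v_i|^2)^{1/2}$. The first is within a factor $\sqrt3$ of the coordinatewise $\ell_\infty$ norm.

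Fix a class of models and $p\in(1/2,1)$. Its **optimal radii** are
$$R_\bullet=\inf\big\{\|x'-x\|_\bullet:\ q(y_A|x)\ge p,\ q(y_A|x')\le\tfrac12\big\},\qquad\bullet\in\{\max,2\}.$$
The infimum ranges over normalized $x$, arbitrary $x'$, and binary permutation-invariant models in the class. No certificate that knows only the class and $p$ can exceed $R_\bullet$.

For the class of all models under Gaussian noise, $R_2=\sigma\Phi^{-1}(p)$ and $R_{\max}=R_2/\sqrt N$. The lower bounds are those of Cohen et al. (2019). A threshold on one coordinate of the centroid attains both.

## 3 Max Networks

### 3.1 Selections and Layers

**Definition 3.1 (Selection).** A *$K$-selection* on items $u_1,\dots,u_N$ with context $c$ runs for $K$ rounds. In round $k$, item $j$ receives a score
$$h_k(u_j;c,u_{w_1},\dots,u_{w_{k-1}})\in[-\infty,\infty).$$
The winner $w_k$ is the smallest index with the highest score. The result is $(u_{w_1},\dots,u_{w_K})$.

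**Definition 3.2 (Max network).** On input $z$, a *$(K,L)$-max network* starts from states $u_i^0=(i,z_i)$. For $1\le\ell<L$, the state $u_i^\ell$ consists of $u_i^{\ell-1}$ and the result of a $K$-selection on $(u_j^{\ell-1})_j$ with context $u_i^{\ell-1}$. Layer $L$ is a single $K$-selection on $(u_j^{L-1})_j$ with empty context. Its result is the *transcript* $\Pi(z)$, and $f(z)$ is a function of $\Pi(z)$. The score and output functions are arbitrary Borel functions.

### 3.2 Covered Architectures

A channelwise maximum over a neighborhood takes one round per channel, with score $-\infty$ outside the neighborhood. Finding $k$ nearest neighbors, in space or in feature space, takes $k$ rounds. So does farthest point sampling of $k$ centers.

Thus PointNet has $L=1$, where $K$ counts all pooled channels, including those of its alignment networks. A network with $L-1$ EdgeConv layers and a max readout has depth $L$. The label of a given point in part segmentation needs one extra round, to select that point.

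Averages over the whole noisy cloud are excluded. In particular, centering must precede the noise.

### 3.3 Few Points Influence the Transcript

Put
$$s=\lceil\log_2(LN^2)\rceil,\qquad B=2\big(18(K+1)\big)^Ls^{L-1}.$$

**Lemma 3.3.** *Let $Z_1,\dots,Z_N$ be independent, and let $Z^{(i)}$ be $Z$ with its $i$th point resampled. Every $(K,L)$-max network satisfies*
$$\sum_i\mathbb P\big(\Pi(Z)\ne\Pi(Z^{(i)})\big)\le B.$$

The proof, in Appendix B.1, writes a whole adaptive selection as the search for the first satisfied term of an ordered DNF. This lets us apply the switching lemma with no bound on numerical precision.

## 4 Certifying Max Networks against Specific Attacks

### 4.1 Perturbations of Every Point

**Theorem 4.1.** *Let $f$ be a $(K,L)$-max network. Put $\Lambda=1+B\sqrt{2\log N}$ for Gaussian noise and $\Lambda=2B$ for Laplace noise. For all $x,x',y$,*
$$|q(y|x')-q(y|x)|\le\frac\Lambda\sigma\|x'-x\|_{\max}.\tag{2}$$
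*Hence, under (1), $g(x')=y_A$ whenever $\|x'-x\|_{\max}<\sigma(p_A-p_B)/(2\Lambda)$.*

The exponents of $\log N$ are exact.

**Theorem 4.2.** *Fix $K,L\ge1$ and $p\in(1/2,1)$. As $N\to\infty$, the class of $(K,L)$-max networks satisfies the following, with constants depending only on $K,L,p$.*

*(a) For Gaussian noise, $R_{\max}=\Theta\big(\sigma/(\log N)^{L-1/2}\big)$.*

*(b) For Laplace noise, $R_{\max}=\Theta\big(\sigma/(\log N)^{L-1}\big)$.*

*(c) For every noise density with variance at most $\sigma^2$ in each direction, $R_{\max}=O\big(\sigma/(\log N)^{L-1}\big)$.*

The attacked network pools one channel over nested cells. Each layer below the last tests a polynomially rare event, which multiplies a small relative change in probability by order $\log N$. The Gaussian tail supplies the remaining $\sqrt{\log N}$. The proofs are in Appendices B.2 and B.3.

### 4.2 A Single Pooling Layer

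For $L=1$ we obtain small constants and the right dependence on $K$. For $0<u\le1$, define
$$J(u)=\begin{cases}u+2a\Phi'(a),\ \text{ where }a=\Phi^{-1}(1-u/2),&\text{for Gaussian noise},\\ \frac43\big(1-(1-u)^3\big),&\text{for Laplace noise}.\end{cases}$$

**Theorem 4.3.** *Let $f$ be a $(K,1)$-max network with $K\le N$, and put $D=NJ(K/N)$. Then (2) holds with $\Lambda=\sqrt D/2$. Under (1), $g(x')=y_A$ whenever*
$$\|x'-x\|_{\max}<\frac\sigma{\sqrt D}\big(\arcsin\sqrt{p_A}-\arcsin\sqrt{p_B}\big).\tag{3}$$
*For Laplace noise, $D\le4K$. For Gaussian noise, $D\le\min\{N,2K\log(eN/K)\}$, and*
$$R_{\max}\le(1+o(1))\frac{\sigma\Phi^{-1}(p)}{\sqrt D}\qquad\text{as }K\to\infty,\ N/K\to\infty.\tag{4}$$

For $p_A=p=1-p_B$, the bracket in (3) equals $\arcsin(2p-1)$. At $p=0.9$, the certificate is therefore asymptotically within a factor $1.39$ of optimal. The proof is in Appendix B.4.

### 4.3 Perturbations of Bounded $\ell_2$ Norm

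An $\ell_2$ attack can spread over many points or concentrate on a few. Inequality (2) controls the first kind. In the second, the moved points stay hidden among the other noisy points until they travel about $\sigma\sqrt{2\log N}$.

**Theorem 4.4.** *Fix $\sigma>0$ and $\eta\in(0,1)$, and use Gaussian noise. Let $f$ be permutation invariant and satisfy (2). If $x$ is normalized and $\|x'-x\|_2\le(1-\eta)\sigma\sqrt{2\log N}$, then*
$$|q(y|x')-q(y|x)|\le C_\sigma\Big(\frac{\Lambda\log N}{\sqrt N}\Big)^{1/2}+N^{-\eta^2/4+o(1)},\tag{5}$$
*where $C_\sigma$ depends only on $\sigma$ and the $o(1)$ only on $\sigma,\eta$. Consequently, for every fixed $p\in(1/2,1)$, the class of $(K,L)$-max networks has*
$$R_2=(1+o(1))\,\sigma\sqrt{2\log N}$$
*if $K$ and $L$ are fixed, or if $L=1$ and $K\le N/\log^3N$.*

The proof is in Appendix B.5.

### 4.4 Semantic Transformations

Suppose a transformation $\phi$ satisfies $\|\phi(x,\alpha)-\phi(x,\beta)\|_{\max}\le\kappa|\alpha-\beta|$. On normalized clouds, $\kappa=1/2$ works for TPC's z-twist and z-taper, because a point's absolute height times its distance from the axis is at most $1/2$. The value $\kappa=1$ works for z-shear, for linear maps in Frobenius norm, and for rotations given by their axis-angle vector. On bounded parameter sets, fixed compositions of these also have $\kappa$ independent of $N$.

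**Corollary 4.5.** *Let $\{\alpha_j\}$ be a $\delta$-net of a parameter set $S$. If Theorem 4.1 or 4.3 certifies $y_A$ at every $\phi(x,\alpha_j)$ with radius greater than $\kappa\delta$, then $g(\phi(x,\alpha))=y_A$ for all $\alpha\in S$.*

*Proof.* Each $\phi(x,\alpha)$ is within $\kappa\delta$ of some $\phi(x,\alpha_j)$. ∎

This is the sampling scheme of Li et al. (2021) and TPC, with our radii. At a fixed margin $p_A-p_B$ and fixed $\sigma,K,L$, a bounded set in $\mathbb R^k$ now needs $O((\log N)^{k(L-1/2)})$ sampled parameters. For general rotation of a PointNet input, the count falls from order $N^{3/2}$ to order $(\log N)^{3/2}$.

## 5 Numerical Comparison

Table 2 evaluates (3) against the radius $\sigma\Phi^{-1}(p_A)/\sqrt N$, with $p_B=1-p_A$. Both certify the same Gaussian-smoothed model from the same Monte Carlo samples, so one may report whichever is larger.

**Table 2.** Ratio of radius (3) to the black-box radius.

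| $N/K$ | $10$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|
| $D/N$ | 0.439 | 0.0845 | 0.0127 | 0.00170 |
| Ratio at $p_A=0.9$ | 1.09 | 2.49 | 6.42 | 17.5 |
| Ratio at $p_A=0.99$ | 0.89 | 2.03 | 5.23 | 14.3 |

These are values of the formulas, and we report no experiments on trained models. The gain requires $N\gg K$, as in dense scans, so it does not apply at the cloud sizes tested in TPC. Theorem 4.1 for $L\ge2$ and Theorem 4.4 give the correct asymptotics, but their constants are too large for practical use.

## 6 Conclusion

The $\sqrt N$ loss in smoothing point cloud models depends on how the model combines points. A single average incurs all of it. With $L$ layers of maxima the loss is of order $(\log N)^{L-1/2}$, and the $\ell_2$ radius diverges. The optimal dependence on the width $K$ for $L\ge2$ remains open.

## A Known Results Used in the Proofs

An *$r$-random restriction* leaves each Boolean variable free with probability $r$ and otherwise sets it uniformly, independently across variables. The *canonical tree* of an ordered DNF queries all unset variables of the first term not yet falsified. It stops if that term is satisfied or no term remains, and otherwise repeats. It therefore identifies the first satisfied term.

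**Theorem A.1 (Håstad, 1986; as stated by Thapen, 2022, Lemma 1).** *If all terms have at most $w$ literals and $r<1/9$, then after an $r$-random restriction the canonical tree has depth at least $d$ with probability at most $(9rw)^d$.*

**Theorem A.2 (Barbour and Hall, 1984).** *The total variation distance between $\mathrm{Bin}(N,\tau)$ and $\mathrm{Poisson}(N\tau)$ is at most $\tau$.*

**Theorem A.3 (Lyapunov's convexity theorem).** *For finite atomless measures $\nu,\nu'$, the set of pairs $(\nu(A),\nu'(A))$ over measurable $A$ is convex.*

We also use the Gaussian tail bound
$$-(\log\bar\Phi)'(t)\ge t.\tag{6}$$

## B Proofs

### B.1 Proof of Lemma 3.3: Total Influence

**Reduction to the cube.** Draw independent copies $Z^0,Z^1$ of $Z$. For $\omega\in\{0,1\}^N$, put $Z^\omega=(Z_i^{\omega_i})_i$. For uniform $\omega$, the pair $(Z^\omega,Z^{\omega\oplus e_i})$ has the law of $(Z,Z^{(i)})$. So we fix $Z^0,Z^1$, put $F(\omega)=\Pi(Z^\omega)$, and bound
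$$I(F)=\sum_i\mathbb P_\omega\big(F(\omega)\ne F(\omega\oplus e_i)\big).$$
Every state is now a function of $\omega$. Decision trees may have arbitrary leaf labels.

**One selection.** Suppose the context and all items have decision trees of depth at most $t$. Identify each leaf with the conjunction of literals leading to it. An *entry* is a pair $(j,\lambda)$, where $\lambda$ is a leaf of the tree for item $j$.

For each context leaf $\lambda_0$ and each sequence of entries $(j_1,\lambda_1),\dots,(j_K,\lambda_K)$, form the term $\lambda_0\wedge\dots\wedge\lambda_K$. Discard contradictory terms. Each remaining term has at most $(K+1)t$ literals.

Order the terms lexicographically, using any order on $\lambda_0$. Given $\lambda_0$ and the first $k-1$ entries, every candidate $k$th entry has a determined score $h_k$. Order these candidates by decreasing score, then by increasing index, then arbitrarily.

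Any $\omega$ satisfies exactly one context leaf and exactly one entry per index. Also, every satisfied prefix extends to a satisfied term. By induction on $k$, the first satisfied term therefore lists the true context and the true winners, with their values.

Apply Theorem A.1 with $r=1/(18(K+1)t)$. Except with probability $2^{-d}$, the context and the result are jointly computed by a tree of depth less than $d$.

**All layers.** The initial states have depth at most $t_0=1$. Put $t_\ell=s$ for $\ell\ge1$, and apply successive restrictions with
$$r_\ell=\frac1{18(K+1)t_{\ell-1}},\qquad\ell=1,\dots,L.$$
Except with probability $(L-1)N2^{-s}\le1/N$, for every $\ell<L$ all layer-$\ell$ states have depth at most $s$ after restriction $\ell$. In that case, the last restriction leaves $F$ with expected depth at most $\sum_{d\ge1}2^{-d}=1$.

Total influence is at most the depth, and always at most $N$. The combined restriction $\rho$ therefore satisfies $\mathbb E\,I(F|_\rho)\le2$. It is an $(r_1\cdots r_L)$-random restriction, so $\mathbb E\,I(F|_\rho)=r_1\cdots r_L\,I(F)$. Hence $I(F)\le B$. ∎

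### B.2 Proof of Theorem 4.1: The Certificate

Let $\nu$ be the noise density and $\|v\|_{\max}\le1$. Put $\xi_i=-\langle\nabla\log\nu(\epsilon_i),v_i\rangle$. Both densities have an integrable weak gradient, so $q$ is continuously differentiable and
$$\partial_vq(y|x)=\sum_i\mathbb E[f_y(Z)\,\xi_i].\tag{7}$$
The variable $\sigma\xi_i$ has the law of $|v_i|G$. For Gaussian noise, $G$ is standard normal. For Laplace noise, $G$ is twice a coordinate of a uniform unit vector in $\mathbb R^3$, so it is uniform on $[-2,2]$.

Since $\xi_i$ is centered and independent of $Z^{(i)}$, we may replace $f_y(Z)$ by $f_y(Z)-f_y(Z^{(i)})$ in the $i$th term. With $E_i=\{\Pi(Z)\ne\Pi(Z^{(i)})\}$, Lemma 3.3 gives, for every $a\ge0$,
$$\sigma|\partial_vq|\le\sum_i\mathbb E\big[\sigma|\xi_i|\mathbf 1_{E_i}\big]\le aB+N\,\mathbb E(|G|-a)_+.$$
For Laplace noise take $a=2$. For Gaussian noise take $a=\sqrt{2\log N}$, so that $\mathbb E(|G|-a)_+\le2\Phi'(a)\le1/N$. Integrating along the segment from $x$ to $x'$ gives (2). ∎

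### B.3 Proof of Theorem 4.2: Matching Attacks

The lower bounds follow from Theorem 4.1. For the upper bounds it suffices to take $K=1$. Put $m=\lfloor N^{1/L}\rfloor$ and $M=m^{L-1}$.

**The network.** Choose a set $A\subseteq\mathbb R^3$ of *marked* positions and a partition of $\mathbb R^3$ into $M$ cells. Make the cells the leaves of a complete $m$-ary tree, with leaves at height $1$ and root at height $L$. A leaf has value $1$ if its cell contains no marked point, and $0$ otherwise. A higher node has value $1$ exactly when all its children have value $0$.

Give point $i$ the initial feature $\mathbf 1_A(z_i)$. In layer $\ell$, replace its feature by one minus the maximum feature among the points under the same node of height $\ell$. Output $y_A$ if the final, global feature is $1$. This is a permutation-invariant $(1,L)$-max network. If no cell is empty, it computes the value of the root.

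**Amplification.** Suppose the points are i.i.d., each is marked with probability $\tau=o(1)$, and its cell is uniform and independent of its mark. Some cell is empty with probability at most $Me^{-N/M}=o(1)$.

By Theorem A.2, up to total variation $\tau$, the cells contain independent Poisson numbers of marked points with mean $\lambda_1=N\tau/M$. In this Poisson model, write $e^{-\lambda_\ell}$ for the probability that a node of height $\ell$ has value $1$. Then $e^{-\lambda_{\ell+1}}=(1-e^{-\lambda_\ell})^m$, that is,
$$\lambda_\ell=\Psi(\lambda_{\ell+1}),\qquad\Psi(\lambda)=-\log(1-e^{-\lambda/m}).$$

Run this recursion downward from $e^{-\lambda_L}=(1+p)/2$ and from $e^{-\lambda'_L}=1/4$. For $\lambda=o(m)$ we have $\Psi(\lambda)=\log(m/\lambda)+o(1)$. Hence $\lambda_\ell$ and $\lambda'_\ell$ are both $(1+o(1))\log m$ for all $\ell<L$. Moreover,
$$|\Psi'(\lambda)|=\frac1{m(e^{\lambda/m}-1)}\le\frac1\lambda.$$
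Therefore, for $\ell<L$,
$$\Big|\log\frac{\lambda_\ell}{\lambda'_\ell}\Big|\le\frac{|\lambda_\ell-\lambda'_\ell|}{\min(\lambda_\ell,\lambda'_\ell)}\le\frac{1+o(1)}{\log m}\Big|\log\frac{\lambda_{\ell+1}}{\lambda'_{\ell+1}}\Big|.$$
The marking probabilities $\tau=M\lambda_1/N$ and $\tau'=M\lambda'_1/N$ thus satisfy
$$\tau,\tau'=N^{-1/L+o(1)},\qquad|\log(\tau/\tau')|=O\big((\log N)^{1-L}\big).\tag{8}$$
For large $N$, the network outputs $y_A$ with probability above $p$ under $\tau$, and below $1/2$ under $\tau'$.

Place all points of $x$ at the origin. It remains to choose $A$ and the cells so that a small translation turns $\tau$ into $\tau'$.

**Gaussian noise.** Define $a,a'$ by $\bar\Phi(a)=\tau$ and $\bar\Phi(a')=\tau'$. Both are $(1+o(1))\sqrt{(2/L)\log N}$. Mark the positions whose first coordinate exceeds $\sigma a$. Take the cells to be equiprobable slabs in the second coordinate.

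Translation by $\sigma(a-a')e_1$ changes the marking probability to $\tau'$ and leaves the cells uniform and independent of the marks. By (6) and (8),
$$|a-a'|\le\frac{|\log(\tau/\tau')|}{\min(a,a')}=O\big((\log N)^{1/2-L}\big).$$
This proves (a).

**Arbitrary noise.** Let $\nu$ be the noise law and $\nu'$ its translate by $\delta e_1$. Assume $\tau<\tau'$; the other case is symmetric. For a set $E$ with $\Delta=\nu'(E)-\nu(E)>0$, put $\beta=(\tau'-\tau)/\Delta$ and $\alpha=\tau-\beta\nu(E)$. Then
$$(\tau,\tau')=\alpha(1,1)+\beta\big(\nu(E),\nu'(E)\big).$$
Suppose $\alpha\ge0$ and $\alpha+\beta\le1$. Theorem A.3 then gives a set $A$ with $\nu(A)=\tau$ and $\nu'(A)=\tau'$. It also splits each of $A$ and its complement into $M$ pieces that have equal mass under $\nu$ and equal mass under $\nu'$. Pairing these pieces gives the required cells. We now verify the two conditions.

Let $L\ge2$ and $\delta\le\sigma$. By Chebyshev's inequality, translating $\nu$ by at least $4\sigma$ changes it by at least $1/2$ in total variation. By the triangle inequality, some $E$ has
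$$\Delta\ge\frac1{2\lceil4\sigma/\delta\rceil}\ge\frac\delta{10\sigma}.$$
Take $\delta=10\sigma(\tau'/\tau-1)$, which is $O(\sigma(\log N)^{1-L})$ by (8). Then $\beta\le\tau$ and $0\le\alpha\le\tau$, so both conditions hold for large $N$.

Let $L=1$. Now $N\tau$ and $N\tau'$ are constants depending on $p$. For $\delta=C\sigma$, Chebyshev's inequality gives a halfspace $E$ with $\nu(E)\le4/C^2$ and $\nu'(E)\ge1-4/C^2$. Taking $C$ large in terms of $p$ gives $\alpha\ge0$ and $\alpha+\beta=O(1/N)$.

This proves (c), and with it (b). ∎

### B.4 Proof of Theorem 4.3: A Single Layer

**The function $J$.** Keep $G$ and $\xi_i$ from Appendix B.2, and define $a(t)$ by $\mathbb P(|G|>a(t))=t$. For both noises,
$$J(u)=\int_0^ua(t)^2\,dt.$$
So $J$ is increasing and concave, with $J(0)=0$ and $J(1)=\mathbb EG^2$. The bounds on $D$ follow from $a(t)\le2$ for Laplace noise, and from $J(1)=1$ and $a(t)^2\le2\log(1/t)$ for Gaussian noise.

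Since $G$ is symmetric and unimodal, $|G-c|$ stochastically dominates $|G|$ for every constant $c$. Hence every event $E$ of probability $1-u$ satisfies
$$\mathbb E[(G-c)^2\mathbf 1_E]\ge J(1)-J(u).\tag{9}$$

**The certificate.** Put $T_i=\mathbb E[\xi_i\mid\Pi]$. Given the winners and their positions, each other point is constrained only to lose every round. This is a separate constraint on each point, so the points are conditionally independent given $\Pi$. Thus $\mathbb E[T_iT_j]=\mathbb E[\xi_i\xi_j]=0$ for $i\ne j$.

Now fix all points except $Z_i$, and run the selection without item $i$. Let $C_i$ be the set of positions at which item $i$ would lose every round of that run. Let $U_i$ be the probability that $Z_i\notin C_i$, given the other points.

By induction on rounds, item $i$ never wins in the full run exactly when $Z_i\in C_i$, and then the two transcripts coincide. So $T_i$ is constant as $Z_i$ ranges over $C_i$. By (9),
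$$\sigma^2\,\mathbb E(\xi_i-T_i)^2\ge|v_i|^2\,\mathbb E[J(1)-J(U_i)].$$
Subtracting this from $\sigma^2\mathbb E\xi_i^2=|v_i|^2J(1)$ gives $\sigma^2\mathbb ET_i^2\le\mathbb EJ(U_i)$.

The sum $\sum_i\mathbb EU_i$ is the expected number of distinct winners, which is at most $K$. Orthogonality and Jensen's inequality give $\sigma^2\mathbb E(\sum_iT_i)^2\le D$. Since $f_y\in[0,1]$ is a function of $\Pi$, (7) and Cauchy–Schwarz yield
$$|\partial_vq|=\Big|\mathbb E\Big[(f_y-q)\sum_iT_i\Big]\Big|\le\frac{\sqrt{Dq(1-q)}}\sigma.$$
So both $q$ and $\arcsin\sqrt q$ are Lipschitz in $\|\cdot\|_{\max}$ with constant $\sqrt D/(2\sigma)$. This gives (2). Applying it to $y_A$ and each competing class gives (3).

**The attack.** Rescale to $\sigma=1$. Put $n=N/K$, $a=\sqrt{2\log n}$ and $b=\log n$. Place all points at the origin, and cut the second coordinate into $K$ equiprobable slabs. Let channel $F_k$ be the largest first coordinate in slab $k$, or $-\infty$ if the slab is empty. Put
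$$Y_k=\min\{n\bar\Phi(F_k),b\},\qquad Y=\sum_kY_k.$$

To find the law of $Y$, merge $K$ independent unit-rate Poisson processes. Let $E_k$ be the first arrival of process $k$, and let $\Gamma$ be arrival $N+1$ overall. The first $N$ arrivals divided by $\Gamma$ are uniform order statistics with independent uniform labels. We may therefore take $Y_k=\min\{nE_k/\Gamma,b\}$, jointly in $k$.

Since $\Gamma/n=1+O_P(N^{-1/2})$, we have $Y=\sum_k\min\{E_k,b\}+o_P(\sqrt K)$. The central limit theorem gives
$$W:=\frac{Y-K(1-e^{-b})}{\sqrt K}\Rightarrow\mathcal N(0,1).$$

Fix $c>c'>\Phi^{-1}(p)$, and translate all points by $-ce_1/(a\sqrt K)$. No $Y_k$ decreases. If $Y_k\le b/2$, then $F_k\ge(1-o(1))a$, so by (6) $Y_k$ grows by a factor of at least $1+(c-o(1))/\sqrt K$. These $Y_k$ sum to $(1+o_P(1))K$. Hence $W$ increases by at least $c-o_P(1)$.

The model that outputs $y_A$ when $W\le c'$ has $q(y_A|x)\to\Phi(c')>p$ and $\limsup q(y_A|x')\le\Phi(c'-c)<1/2$. Letting $c\downarrow\Phi^{-1}(p)$ and using $D\le(1+o(1))a^2K$ proves (4). ∎

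### B.5 Proof of Theorem 4.4: The $\ell_2$ Radius

Measure lengths in units of $\sigma$. Put $R_0=1/\sigma+1$ and $r=(1-\eta)\sqrt{2\log N}$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^3$, and put
$$w(z)=(2\pi)^{-3/2}e^{-(|z|+R_0)^2/2}.$$

**Lemma B.1.** *Let $f$ be permutation invariant. Suppose at least $N/2$ indices $j\ne i$ have $|x_j|\le R_0$, and put $H(z)=\mathbb E[f_y(Z)\mid Z_i=z]$. Every integrable $\psi$ with $\int\psi=0$ satisfies*
$$\Big|\int H\psi\Big|\le\Big(\frac2N\int\frac{\psi^2}w\Big)^{1/2}.$$

*Proof.* Put $\alpha=\int w$ and $\mu=w/\alpha$. For each such $j$ we have $\gamma(\cdot-x_j)\ge w$. So $Z_j$ can be drawn from $\mu$ with probability $\alpha$, and from a residual law otherwise. Condition on which indices draw from $\mu$, say $n$ of them, and on all remaining points except $Z_i$.

Put $h=\psi/\mu$. The conditional contribution to $\int H\psi$ is $\mathbb E[f_y\,h(V_0)]$, where the $n+1$ free points $V_0,\dots,V_n$ are i.i.d. from $\mu$. By permutation invariance, we may replace $h(V_0)$ by the average of all $h(V_j)$. This average has mean zero and variance $\frac\alpha{n+1}\int\psi^2/w$.

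Finally, $n$ is binomial with at least $N/2$ trials and success probability $\alpha$, so $\mathbb E\frac1{n+1}\le\frac2{\alpha N}$. Cauchy–Schwarz completes the proof. ∎

We pass from $x$ to $x'$ in two stages.

**Short moves.** First move, along straight lines, all points whose displacement is at most $1$. Throughout this stage, every point stays in the ball of radius $R_0$.

Apply Lemma B.1 with $\psi$ a derivative of $\gamma(\cdot-x_i)$ in a unit direction. Then $\psi^2/w$ decays like $e^{-|z|^2/2+O(|z|)}$, uniformly over $|x_i|\le R_0$. Hence $|\nabla_iq|\le C/\sqrt N$, with $C$ depending only on $\sigma$.

By (2), we also have $\sum_i|\nabla_iq|\le\Lambda$. Therefore $\|\nabla q\|_2^2\le C\Lambda/\sqrt N$. This stage changes $q$ by at most $r(C\Lambda/\sqrt N)^{1/2}$, which gives the first term of (5).

**Long moves.** At most $r^2\le2\log N$ points remain. Move them one at a time. For large $N$, Lemma B.1 applies at every step.

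Suppose a point moves from $c$ to $c'$, so that $|c|,|c'|\le R_0+r$. Put $t=\frac\eta2\sqrt{2\log N}$ and $\gamma_t(z)=\gamma(z)\mathbf 1\{|z|\le t\}$. Take $\psi=\gamma_t(\cdot-c')-\gamma_t(\cdot-c)$, which integrates to zero. Since $|z|+R_0\le|z-c|+r+2R_0$,
$$\frac{\gamma_t(z-c)}{w(z)}\le\exp\Big(t(r+2R_0)+\tfrac12(r+2R_0)^2\Big)=N^{1-\eta+o(1)},$$
and the same holds for $c'$. Thus $\int\psi^2/w\le N^{1-\eta+o(1)}$, and Lemma B.1 gives $|\int H\psi|\le N^{-\eta/2+o(1)}$.

The truncation discards mass $1-\int\gamma_t=N^{-\eta^2/4+o(1)}$ from each density. Summing both errors over at most $2\log N$ moves proves (5).

**The optimal radius.** In both stated regimes, $\Lambda=o(\sqrt N/\log N)$, by Theorem 4.1 or Theorem 4.3. The right side of (5) therefore tends to zero, so $R_2\ge(1-\eta)\sigma\sqrt{2\log N}$ for large $N$.

Conversely, place all points at the origin. Output $y_A$ when the largest first coordinate is at most $(1+\eta/2)\sigma\sqrt{2\log N}$. This model lies in every class of $(K,L)$-max networks, and a union bound gives $q(y_A|x)\to1$. Moving one point by $(1+\eta)\sigma\sqrt{2\log N}$ along the first axis gives $q(y_A|x')\to0$. Since $\eta$ is arbitrary, $R_2=(1+o(1))\sigma\sqrt{2\log N}$. ∎
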